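# Coupled Cross-entropy Minimization for Crowdsourced Labels: Averaging, Rounding, and a Short Proof of Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled cross-entropy minimization (CCEM) trains a classifier together with one confusion matrix per annotator. Ibrahim, Nguyen, and Fu (2023) gave finite-sample bounds for recovering both, assuming that each class has an approximate specialist and an approximate anchor point. This work gives a short proof of their theorem. A likelihood inequality, applied to one annotator at a time, controls the fitted label probabilities. An elementary rounding lemma then supplies a permutation, after which each recovery bound follows from a three-term identity. The proof has absolute constants, allows arbitrary dependence among annotators, and dispenses with several side conditions. It also improves the dependence of the squared errors on the specialist and anchor tolerances from linear to quadratic.

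## 1 Introduction

Large training sets are often labeled by a crowd, in which each annotator sees a fraction of the items and makes mistakes of their own. Dawid & Skene (1979) described these mistakes by annotator-specific confusion matrices. End-to-end methods attach such matrices to the output of a neural classifier and fit everything with a single cross-entropy loss (Rodrigues & Pereira, 2018; Tanno et al., 2019). This is the *coupled cross-entropy minimization* (CCEM) criterion.

The loss sees only the products of the confusion matrices with the classifier, so a good fit need not reveal either factor. The main theorem of Ibrahim et al. (2023, Theorem 1) bounds the errors of both factors, up to a relabeling of the classes, from finitely many incomplete annotations.

**Challenges.** The existing proof is long. It passes from an average error to errors at individual items, matches the largest entries of two matrices by repeated contradiction, and propagates errors through a block decomposition. Two of its steps also need further justification in the stated generality. It treats the specialists' rows as a single confusion matrix with unit column sums. It also applies concentration for independent samples to all annotations, although annotators may be dependent.

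**Contributions.** The theorem is reduced to two short ingredients.

- **Recovery by Rounding.** The $\ell_1$ distance to a vertex of the unit cube is an affine function on the cube. This fact identifies the permutation. No matrix is inverted, no smallest singular value is estimated, and the specialists may be different annotators.
- **Estimation by One Annotator at a Time.** The labels of a single annotator are independent even when annotators copy each other. One finite net, Markov's inequality, and a textbook generalization bound control the fitted probabilities. Averaging over anchor regions removes the need for item-wise estimates.

**Notation.** Sec. A of the supplementary material lists the symbols.

## 2 Background

There are $N$ items with features $x_1,\dots,x_N$, $K\ge2$ classes, and $M$ annotators. The label $\widehat y_n^{(m)}\in[K]$ of annotator $m$ on item $n$ is observed when $(m,n)\in\mathcal S$, where $S=|\mathcal S|\ge2$. Let $\Delta_K$ be the probability simplex and $\mathcal A$ the set of $K\times K$ matrices with columns in $\Delta_K$. The model is

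$$
\Pr(\widehat y_n^{(m)}=k\mid x_n)=[p_m^\natural(x_n)]_k,\qquad p_m^\natural=A_m^\natural f^\natural. \tag{1}
$$

Here $A_m^\natural\in\mathcal A$ is the true confusion matrix and $f^\natural(x)\in\Delta_K$ is the true class posterior.

**The Existing Proof.** The only earlier proof we know is that of Ibrahim et al. (2023). It has three stages.

- *Estimation.* Vector contraction, Dudley's integral, and Hoeffding's and Pinsker's inequalities bound the average error of the fitted probabilities. An exchangeability argument transfers this bound to individual items.
- *Factorization.* An argmax-matching lemma handles the block formed by specialists and anchors. Singular-value perturbation extends the estimate to the other blocks.
- *Generalization.* A second Rademacher bound passes to unseen items.

The plan of estimating the products first and then examining the specialist–anchor block is theirs, and we keep it. None of their intermediate results is used.

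**Other Related Works.** Nguyen et al. (2023) follow a similar plan for pairwise annotations. Anchor sets of positive probability are standard in mixture proportion estimation (Scott, 2015; Ramaswamy et al., 2016), and de Juan et al. (2026) estimate a noise transition matrix by averaging over selected regions. We borrow this viewpoint for the analysis. Our rounding lemma is a quantitative relative of the classical fact that a nonnegative matrix with a nonnegative inverse is a scaled permutation (see Berman & Plemmons, 1994). Barbarino et al. (2025) obtain near-permutations for minimum-volume factorization using determinants. Our likelihood step is the classical Hellinger argument (Wong & Shen, 1995), including the device of averaging the fitted and true distributions (see van de Geer, 2000).

## 3 Finite-Sample Identifiability of CCEM

For a class $\mathcal F$ of maps into $\Delta_K$, the CCEM problem is

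$$
\underset{f\in\mathcal F,\ A_1,\dots,A_M\in\mathcal A}{\text{minimize}}\quad-\frac1S\sum_{(m,n)\in\mathcal S}\log\,[A_mf(x_n)]_{\widehat y_n^{(m)}}. \tag{2}
$$

We use the five assumptions of Ibrahim et al. (2023), with their probabilistic meaning spelled out.

**Assumption 1.** The tuples $(x_n,\widehat y_n^{(1)},\dots,\widehat y_n^{(M)})$ are independent across $n$, with $x_n\sim\mathcal D$ and labels obeying (1). Independently of them, $\mathcal S$ is a uniformly random $S$-element subset of $[M]\times[N]$.

Labels of the same item may be arbitrarily dependent. Observing each pair independently with a common probability is covered by conditioning on $S$.

**Assumption 2.** The class $\mathcal F$ has complexity $\mathscr R_{\mathcal F}$ in the following sense. For every $Z=[z_1,\dots,z_s]$ and $r>0$, the set $\{[f(z_1),\dots,f(z_s)]:f\in\mathcal F\}$ is covered by at most $\exp\sqrt{\|Z\|_{\rm F}\mathscr R_{\mathcal F}/r}$ Frobenius balls of radius $r$.

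For neural networks this holds with $\mathscr R_{\mathcal F}$ equal to the sensitive complexity (Lin & Zhang, 2019, Lemma 14). That is the measure in the original theorem, whose proof uses the same covering bound.

**Assumption 3.** Some $\widetilde f\in\mathcal F$ satisfies $\|\widetilde f(x)-f^\natural(x)\|_2\le\nu$ for $\mathcal D$-almost every $x$.

**Assumption 4 (Near-class specialists).** Each class $k$ has an annotator $m_k$ with $\|A_{m_k}^\natural(k,:)-e_k^\top\|_2\le\xi_1$.

**Assumption 5 (Near-anchor points).** For given indices $n_1,\dots,n_K$, each $x_{n_k}$ lies in the anchor region $\mathcal X_k=\{x:\|f^\natural(x)-e_k\|_2\le\xi_2\}$.

Let $X$ have one column $x_n$ for each $(m,n)\in\mathcal S$, and put

$$
\gamma=\frac{\beta M}{\sqrt S}\Big(\sqrt{M\log S}+(\|X\|_{\rm F}\mathscr R_{\mathcal F})^{1/4}\Big)+\beta\sqrt KM\nu,\qquad q=\min_k\mathcal D(\mathcal X_k),
$$

where $\beta$ is specified in the theorem. We measure the error of a solution using one common permutation matrix $\Pi$:

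$$
\mathsf{Err}=\min_\Pi\max\Big\{\max_m\|\widehat A_m-A_m^\natural\Pi\|_{\rm F}^2,\ \ \mathbb E_x\|\widehat f(x)-\Pi^\top f^\natural(x)\|_2^2\Big\}.
$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\xi_1,\xi_2\le1/K$. Suppose that every entry of every $p_m^\natural(x)$ is at least $1/\beta$ almost surely. The following hold with an absolute constant $c$.*

*(a) Let $\alpha>0$ and $\eta^2=N^\alpha\gamma$. On an event of probability greater than $1-K/N^\alpha$, Assumption 5 implies that every optimal solution of (2) satisfies*

$$
\mathsf{Err}\le cK(\eta+\xi_1+\xi_2).
$$

*(b) If $q>0$, then with probability at least $1-6M^2/S$, every optimal solution of (2) satisfies*

$$
\mathsf{Err}\le cK^2\big(\gamma/q+\xi_1^2+\xi_2^2\big).
$$

The proof is in Sec. B. Part (a) is the theorem of Ibrahim et al. (2023), and part (b) is the sharper statement from which we derive it.

**Remark 1 (Comparison with the original statement).** The original bounds are $K\sigma^2(\eta+\xi_1+\xi_2)$ for the matrices and $K(\eta+\xi_1+\xi_2)$ for the classifier. They suppress constant factors, with $\eta^2=O(N^\alpha\gamma)$ and $\sigma\ge\max_m\sigma_{\max}(A_m^\natural)$. A stochastic matrix has eigenvalue $1$, so $\sigma\ge1$ and (a) gives both bounds. The original conditions on $S$, $\nu$, and $\|x_n\|_2$ are unnecessary.

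The original also imposes the lower bound $1/\beta$ on every feasible $A_mf$. This cannot hold on all of $\mathcal A$, which contains matrices with a zero row, and we do not assume it. Our proof applies to every feasible point whose loss is at most that of $(\{A_m^\natural\},\widetilde f)$. It therefore also covers any restricted feasible set containing this point.

**Remark 2 (Meaning of the anchor assumption).** Since the items are random, Assumption 5 is an event. The original proof bounds the error at a fixed index and takes a union bound over $K$ indices. Part (a) has exactly this meaning. Part (b) applies however the anchors are chosen, with an explicit dependence on $q$. If the indices may be chosen after seeing the sample, or if one conditions on Assumption 5, the bound in (a) is false with distribution-free constants; see Sec. E.

## 4 Conclusion

Finite-sample identifiability of CCEM follows from a likelihood bound for each annotator and a rounding lemma on the unit cube. The resulting proof is shorter than the original, needs fewer hypotheses, and shows how the probability of the anchor regions enters the error.

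# Supplementary Material

## A Notation

We write $[K]=\{1,\dots,K\}$, $e_k$ for the $k$th unit vector, and $I$ for the $K\times K$ identity. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, except in Sec. E. The expectation $\mathbb E_x$ is over a fresh $x\sim\mathcal D$ with the solution held fixed, and $\widehat p_m=\widehat A_m\widehat f$. Suprema over function classes are assumed measurable, as usual.

For a $K\times K$ matrix $Z$, let $\|Z\|_{1,2}=(\sum_k\|Ze_k\|_1^2)^{1/2}$. Since every $A\in\mathcal A$ is a contraction in $\ell_1$,

$$
\|AZ\|_{\rm F}\le\|Z\|_{1,2}\le\sqrt K\|Z\|_{\rm F}. \tag{3}
$$

## B Proof of Theorem 1

We use two results, proved in Secs. C and D.

**Proposition 1.** *Under the hypotheses of Theorem 1, with probability at least $1-6M^2/S$, every optimal solution satisfies*

$$
\varepsilon^2:=\max_m\mathbb E_x\|\widehat p_m(x)-p_m^\natural(x)\|_2^2\lesssim\gamma.
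$$

**Lemma 1 (Rounding).** *Let $B\in[0,1]^{K\times K}$ and $C\in\mathcal A$ satisfy $\|BC-I\|_{1,2}\le\rho$. Then some permutation matrix $\Pi$ satisfies $\|\Pi C-I\|_{1,2}\le3\rho$. If $\rho<1$, every column of $B-\Pi$ also has $\ell_1$ norm at most $\rho$.*

### B.1 Averaging over the anchor regions

Assume $q>0$. Collect the specialists' rows and the anchor averages:

$$
B(k,:)=\widehat A_{m_k}(k,:),\qquad C(:,k)=\mathbb E_x[\widehat f(x)\mid x\in\mathcal X_k].
$$

Define $B^\natural$ and $C^\natural$ in the same way from the true parameters. Then $B\in[0,1]^{K\times K}$, $C\in\mathcal A$, and

$$
\|B^\natural-I\|_{\rm F}\le\sqrt K\xi_1,\qquad\|C^\natural-I\|_{\rm F}\le\sqrt K\xi_2\le1,\qquad\mathbb E_x\|B\widehat f-B^\natural f^\natural\|_2^2\le K\varepsilon^2. \tag{4}
$$

The last bound holds because coordinate $k$ of $B\widehat f-B^\natural f^\natural$ is coordinate $k$ of $\widehat p_{m_k}-p_{m_k}^\natural$.

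The regions $\mathcal X_k$ are disjoint, since $\xi_2\le1/2$. Jensen's inequality therefore gives $\sum_k\|\mathbb E_x[g\mid\mathcal X_k]\|_2^2\le\mathbb E_x\|g\|_2^2/q$ for any bounded vector-valued $g$. Taking $g=\widehat p_m-p_m^\natural$ and $g=B\widehat f-B^\natural f^\natural$ yields

$$
\|\widehat A_mC-A_m^\natural C^\natural\|_{\rm F}\le\varepsilon/\sqrt q,\qquad\|BC-B^\natural C^\natural\|_{\rm F}\le\sqrt K\varepsilon/\sqrt q. \tag{5}
$$

Now write

$$
BC-I=(BC-B^\natural C^\natural)+(B^\natural-I)C^\natural+(C^\natural-I).
$$

By (4), $C^\natural$ has operator norm at most $2$. Hence (3)–(5) give

$$
\|BC-I\|_{1,2}\le\rho:=K\big(\varepsilon/\sqrt q+2\xi_1+\xi_2\big).
$$

Let $\Pi$ be the permutation matrix from Lemma 1.

### B.2 Recovering $A_m^\natural$ and $f^\natural$

**The confusion matrices.** We have

$$
\widehat A_m\Pi^\top-A_m^\natural=\widehat A_m\Pi^\top(I-\Pi C)+(\widehat A_mC-A_m^\natural C^\natural)+A_m^\natural(C^\natural-I).
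$$

By Lemma 1 and (3)–(5), its Frobenius norm is at most $3\rho+\varepsilon/\sqrt q+K\xi_2\le4\rho$.

**The classifier.** We have

$$
\Pi\widehat f-f^\natural=(\Pi-B)\widehat f+(B\widehat f-B^\natural f^\natural)+(B^\natural-I)f^\natural.
$$

The first term is a convex combination of columns of $\Pi-B$. If $\rho<1$, Lemma 1 and (4) bound the $L^2(\mathcal D)$ norm of the sum by $\rho+\sqrt K\varepsilon+\sqrt K\xi_1\le2\rho$. If $\rho\ge1$, the same bound holds because $\Delta_K$ has diameter $\sqrt2$.

**Part (b).** We have shown that $\mathsf{Err}\le16\rho^2\lesssim K^2(\varepsilon^2/q+\xi_1^2+\xi_2^2)$. Proposition 1 completes the proof.

**Part (a).** We always have $\mathsf{Err}\le2K$, so the bound is automatic whenever $\eta\ge1/2$. Also, $\beta\ge K\ge2$, because the entries of $p_m^\natural(x)$ sum to one. If $6M^2/S\ge K/N^\alpha$, then

$$
\eta^2\ge\beta MN^\alpha\sqrt{(\log2)/S}\ge\beta\sqrt{(K\log2)/6}>1/4,
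$$

and we are done. Assume therefore that $6M^2/S<K/N^\alpha$.

If $q\ge K/N^\alpha$, take the event in (b). On it, $\mathsf{Err}\lesssim K(\eta^2+K\xi_1^2+K\xi_2^2)$. This suffices, since $K\xi_i\le1$ and only $\eta<1/2$ matters.

If $q<K/N^\alpha$, Assumption 5 holds with probability at most $q<K/N^\alpha$, so its complement is the required event. ∎

## C Proof of Proposition 1

Let $J_m=\{n:(m,n)\in\mathcal S\}$ and $S_m=|J_m|$. The hypergeometric variable $S_m$ has mean $S/M$ and variance at most $S/M$. By Chebyshev's inequality and a union bound,

$$
S_m\ge S/(2M)\quad\text{for all }m,
$$

except with probability at most $4M^2/S$. Fix such an $\mathcal S$.

**One net.** Let $\mathcal P=\{Af:A\in\mathcal A,\ f\in\mathcal F\}$. Cover $\mathcal A$ by $S^{K^2}$ cubes of side $1/S$. Using Assumption 2, cover the values of $\mathcal F$ on $X$ by balls of radius $1/(2\sqrt K)$. Choose a representative $\bar A\in\mathcal A$ from each occupied cube and $\bar f\in\mathcal F$ from each occupied ball. Their products form a finite set $\mathcal N\subseteq\mathcal P$ that does not depend on the labels.

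For $p=Af$ and its representative $\bar p=\bar A\bar f$,

$$
\|p(x)-\bar p(x)\|_\infty\le1/S+\sqrt K\|f(x)-\bar f(x)\|_2.
$$

The Cauchy–Schwarz inequality then gives

$$
\sum_{n\in J_m}\|p(x_n)-\bar p(x_n)\|_\infty\le1+\sqrt{S_m}\le2\sqrt{S_m}. \tag{6}
$$

Put $H=\log(4S|\mathcal N|)$, so that $1\le H\le(K^2+3)\log S+(2\sqrt K\|X\|_{\rm F}\mathscr R_{\mathcal F})^{1/2}$. Since $\beta\ge K\ge2$,

$$
M^2H/S\le2\gamma^2. \tag{7}
$$

**The likelihood of one annotator.** For $u,v\in\Delta_K$ with all entries of $v$ at least $1/\beta$, and for $y\in[K]$, define

$$
\phi(u,v,y)=\frac12\log\frac{u_y+v_y}{2v_y}+\frac{\|u-v\|_2^2}{32}\ \ge\ \frac14\log\frac{u_y}{v_y}+\frac{\|u-v\|_2^2}{32}. \tag{8}
$$

The inequality is AM–GM. With respect to $\ell_\infty$ on $\Delta_K$, the map $u\mapsto\|u-v\|_2^2$ is $4$-Lipschitz. Hence $\phi$ is Lipschitz in $u$ with constant $\beta/2+1/8\le\beta$.

Moreover, $\sum_yv_ye^{\phi(u,v,y)}\le1$. Indeed, for $w=(u+v)/2$,

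$$
\sum_y\sqrt{w_yv_y}=1-\frac12\sum_y(\sqrt{w_y}-\sqrt{v_y})^2\le1-\frac{\|w-v\|_2^2}{8}\le e^{-\|u-v\|_2^2/32}.
$$

Let $Z_m(p)=\sum_{n\in J_m}\phi\big(p(x_n),p_m^\natural(x_n),\widehat y_n^{(m)}\big)$. Condition on all the features. Then $\mathcal N$ and $H$ are fixed, and the labels of annotator $m$ are independent, so $\mathbb Ee^{Z_m(\bar p)}\le1$. By Markov's inequality and a union bound, $Z_m(\bar p)\le H$ for all $m$ and all $\bar p\in\mathcal N$, except with probability at most $M/S$. By (6), we then have

$$
Z_m(p)\le H+2\beta\sqrt{S_m}\qquad\text{for all }m\text{ and all }p\in\mathcal P. \tag{9}
$$

**Unseen items.** We use two textbook facts (Shalev-Shwartz & Ben-David, 2014, Theorem 26.5 and Lemma 26.8). Let $\mathcal G$ be a class of functions into $[0,2]$ and let $z_1,\dots,z_s$ be i.i.d. Write $\mathfrak R=\mathbb E_\tau\sup_{g\in\mathcal G}s^{-1}\sum_i\tau_ig(z_i)$, where the $\tau_i$ are independent uniform signs. First, with probability at least $1-\delta$,

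$$
\mathbb Eg\le\frac1s\sum_ig(z_i)+2\mathfrak R+8\sqrt{\frac{2\log(4/\delta)}s}\qquad\text{for all }g\in\mathcal G.
$$

Second, for every sample, a finite class has $\mathfrak R\le2\sqrt{2\log|\mathcal G|/s}$.

Apply the first fact to $\mathcal G=\{\|p(\cdot)-p_m^\natural(\cdot)\|_2^2:p\in\mathcal P\}$ and the sample $(x_n)_{n\in J_m}$, with $\delta=1/S$. By (6), replacing $\mathcal P$ with $\mathcal N$ changes $\mathfrak R$ by at most $8/\sqrt{S_m}$. The second fact and (7) show that both error terms are $O(\sqrt{H/S_m})=O(\gamma)$. Thus, except with probability at most $M/S$, all $m$ and all $p\in\mathcal P$ satisfy

$$
\mathbb E_x\|p(x)-p_m^\natural(x)\|_2^2\le\frac{2M}S\sum_{n\in J_m}\|p(x_n)-p_m^\natural(x_n)\|_2^2+O(\gamma). \tag{10}
$$

**Combining the bounds.** The total failure probability is at most $4M^2/S+2M/S\le6M^2/S$. Work outside these events. Since $\varepsilon^2\le2$, we may assume $\gamma\le1/2$, and hence $\beta\sqrt K\nu\le1/2$.

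By Assumption 3, each entry of $A_m^\natural\widetilde f(x_n)$ is within $\sqrt K\nu$ of the corresponding entry of $p_m^\natural(x_n)$. Their ratio is therefore at least $1-\beta\sqrt K\nu$. Comparing an optimal solution with $(\{A_m^\natural\},\widetilde f)$ gives

$$
\sum_{(m,n)\in\mathcal S}\log\frac{[\widehat p_m(x_n)]_{\widehat y_n^{(m)}}}{[p_m^\natural(x_n)]_{\widehat y_n^{(m)}}}\ge S\log(1-\beta\sqrt K\nu)\ge-2S\beta\sqrt K\nu.
$$

Now sum (9) over $m$ with $p=\widehat p_m$. Using (8) and $\sum_m\sqrt{S_m}\le\sqrt{MS}$, we obtain

$$
\frac1{32}\sum_{(m,n)\in\mathcal S}\|\widehat p_m(x_n)-p_m^\natural(x_n)\|_2^2\le MH+2\beta\sqrt{MS}+\frac12S\beta\sqrt K\nu.
$$

Substituting into (10) and using (7),

$$
\varepsilon^2\lesssim\frac{M^2H}S+\beta M\sqrt{\frac MS}+\beta\sqrt KM\nu+\gamma\lesssim\gamma^2+\gamma\lesssim\gamma.\qquad∎
$$

## D Proof of Lemma 1

Let $b_1,\dots,b_K$ be the columns of $B$. Put $d_k=\|BCe_k-e_k\|_1$, so that $\sum_kd_k^2\le\rho^2$. On the cube $[0,1]^K$, the function $\|v-e_k\|_1=1-v_k+\sum_{j\ne k}v_j$ is affine. Consequently,

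$$
d_k=\sum_\ell C(\ell,k)\,\|b_\ell-e_k\|_1. \tag{11}
$$

The sets $G_k=\{\ell:\|b_\ell-e_k\|_1<1\}$ are disjoint, since distinct unit vectors are at $\ell_1$ distance $2$. By (11), $\sum_{\ell\notin G_k}C(\ell,k)\le d_k$. Choose a permutation $\pi$ with $G_k=\{\pi(k)\}$ whenever $|G_k|=1$, and define $\Pi e_{\pi(k)}=e_k$.

Column $k$ of $\Pi C-I$ has $\ell_1$ norm $2(1-C(\pi(k),k))$. This is at most $2d_k$ when $|G_k|=1$, and at most $2$ otherwise. Since $\sum_k|G_k|\le K$, the sets with two or more elements are no more numerous than the empty sets. Each empty $G_k$ has $d_k\ge1$. Therefore

$$
\|\Pi C-I\|_{1,2}^2\le4\sum_{|G_k|=1}d_k^2+8\sum_{G_k=\emptyset}d_k^2\le8\rho^2.
$$

If $\rho<1$, no $G_k$ is empty, so all are singletons. Then $b_{\pi(k)}$ is the column closest to $e_k$ in $\ell_1$, and (11) gives $\|b_{\pi(k)}-e_k\|_1\le d_k\le\rho$. ∎

## E More on the Near-Anchor Point Assumption

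This example justifies Remark 2 and is not used in the proof. Take $K=2$, $M=1$, $S=N$, and $\alpha=1/8$. Let $\mathcal D$ put mass $1/N$ on each of $e_1$ and $e_2$, and the rest on their midpoint. For a small fixed $t>0$, set

$$
f^\natural(x)=x,\qquad\mathcal F=\{f^\natural\},\qquad A_1^\natural=\begin{bmatrix}1-t&t\\t&1-t\end{bmatrix}.
$$

We may take $\beta=1/t$, $\xi_1=\sqrt2\,t$, $\xi_2=\nu=0$, and $\sigma=\mathscr R_{\mathcal F}=1$. Since $\|X\|_{\rm F}\le\sqrt N$, we have $\eta^2=O(N^{-1/4})$. The original sample-size condition reads $S=\Omega(N^{1/2})$ and holds for large $N$.

Consider the event that $e_1$ and $e_2$ each occur exactly once and receive the same label. Its probability tends to $2t(1-t)e^{-2}>0$. The limit is the same conditionally on $x_1=e_1$ and $x_2=e_2$.

On this event the sample contains both anchors. The loss is convex in $A_1$ and invariant under exchanging its columns, so it has a minimizer with equal columns. This remains true if the fitted probabilities are constrained to be at least $t$. Such a minimizer has squared Frobenius distance at least $(1-2t)^2$ from both column permutations of $A_1^\natural$.

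For any constant $c$, choose $t$ with $(1-2t)^2>2\sqrt2\,ct$. The bound $cK(\eta+\xi_1+\xi_2)$ then fails with probability bounded away from zero, whereas $K/N^\alpha\to0$.
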